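Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A Short Convergence Proof for Steepest Descent on Quasiconvex Functions

**Abstract.** Kiwiel and Murty showed that, for a continuously differentiable quasiconvex function $f:\mathbb{R}^n\to\mathbb{R}$, steepest descent with Armijo's stepsizes either converges to a stationary point, or escapes to infinity while its values decrease to an unattained infimum. We give a short proof of this theorem. It rests on the observation that an Armijo step for $f$ does not increase $f+\alpha\|\cdot-z\|^2$, where $\alpha$ is the Armijo constant and $z$ is any point no worse than the current iterate. No series, quasi-Fejér lemma, or mean-value theorem is needed. With one use of the mean-value theorem, the proof also covers the general stepsize conditions of Kiwiel and Murty.

**Key Words.** Steepest descent, quasiconvex functions, Armijo's rule, Lyapunov functions.

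## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable and quasiconvex; the latter means that $f\le\max\{f(x),f(y)\}$ on every segment $[x,y]$. Given $x^0\in\mathbb{R}^n$ and $\alpha\in(0,1)$, steepest descent with Armijo's rule (Ref. 1) sets

$$x^{k+1}=x^k-t_kg^k,\qquad g^k=\nabla f(x^k),\qquad k=0,1,\ldots, \tag{1}$$

$$t_k=\max\{t\in T: f(x^k-tg^k)\le f(x^k)-\alpha t\|g^k\|^2\},\qquad T=\{1,\tfrac12,\tfrac14,\ldots\}. \tag{2}$$

Section 2 gives a self-contained proof of the following theorem of Kiwiel and Murty (Ref. 2).

**Theorem 1.1.** Either $\{x^k\}$ converges to a point $\bar x$ with $\nabla f(\bar x)=0$, or else $\arg\min f=\emptyset$, $\|x^k\|\to\infty$, and $f(x^k)\downarrow\inf f$.

The simplest earlier proof known to us is that of Ref. 2. Given a point no worse than all the iterates, it shows that the squared step lengths are summable. It then deduces boundedness, and obtains convergence from an $\epsilon$-estimate on the tails of the series. This is the quasi-Fejér argument, which also appears in Ref. 3 and in the later extensions of Refs. 4–6. Separately, Ref. 2 proves that cluster points are stationary, by showing that the stepsizes would otherwise vanish along a subsequence and applying the mean-value theorem to rejected trial steps.

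Both parts can be simplified. For convergence, we use only the fact that a monotone real sequence has the same limit as its subsequences. Stationarity then has to be checked only at the limit of the whole sequence. There it follows by continuity from the very fact that makes (2) well defined.

The ingredients have precedents. The expansion of $\|x^{k+1}-z\|^2$, the use of quasiconvexity in it, and the choice of a cluster point for $z$ are as in Ref. 2. The closest relative of our Lemma 2.1 is inequality (17) of Ref. 6, for constant stepsizes, which is used there to verify the hypothesis of the quasi-Fejér theorem; see also inequality (3.16) of Ref. 5. As we recall, similar estimates occur in Ref. 7, which we could not consult. Potentials that combine function values with squared distances are standard in convex rate analysis (Ref. 8), and carrying a strict decrease over to nearby points is a classical device (cf. Ref. 9). Our contribution is only the shorter route from these ingredients to Theorem 1.1. Other stepsize rules are treated in Section 3.

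## 2. Global Convergence by Monotonicity

We first record two properties of rule (2). If $\nabla f(x)\ne0$, then $f(x-t\nabla f(x))=f(x)-t\|\nabla f(x)\|^2+o(t)$ and $\alpha<1$ give

$$f(x-t\nabla f(x))<f(x)-\alpha t\|\nabla f(x)\|^2\qquad\text{for some } t\in T. \tag{3}$$

Thus $t_k$ is well defined, with $t_k=1$ if $g^k=0$. Also, since $t_k^2\le t_k$, we have, with $\beta=\alpha$,

$$f(x^{k+1})+\beta\|x^{k+1}-x^k\|^2\le f(x^k)\qquad\text{for all } k. \tag{4}$$

In particular, $\{f(x^k)\}$ is nonincreasing. For $z\in\mathbb{R}^n$, put

$$F_z(x)=f(x)+\beta\|x-z\|^2.$$

**Lemma 2.1.** If $f(z)\le f(x^k)$, then $F_z(x^{k+1})\le F_z(x^k)$.

**Proof.** Expanding the square gives

$$F_z(x^{k+1})-F_z(x^k)=\big[f(x^{k+1})+\beta\|x^{k+1}-x^k\|^2-f(x^k)\big]+2\beta t_k\langle g^k,z-x^k\rangle .$$

The bracket is nonpositive by (4). So is the directional derivative $\langle g^k,z-x^k\rangle$, because $f\le f(x^k)$ on $[x^k,z]$ by quasiconvexity. □

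**Lemma 2.2.** If $x^k\to\bar x$, then $\nabla f(\bar x)=0$.

**Proof.** Otherwise, fix $t\in T$ satisfying (3) at $x=\bar x$. By continuity, the same $t$ satisfies (3) at $x=x^k$ for all large $k$, and then $t_k\ge t$ by (2). Hence $t\|g^k\|\le\|x^{k+1}-x^k\|\to0$, although $g^k\to\nabla f(\bar x)\neq0$. □

**Proof of Theorem 1.1.** Suppose that $\{x^k\}$ has a cluster point $\bar x$. Since $\{f(x^k)\}$ is nonincreasing, $f(\bar x)\le f(x^k)$ for all $k$. So $\{F_{\bar x}(x^k)\}$ is nonincreasing by Lemma 2.1, and it has a subsequence tending to $F_{\bar x}(\bar x)=f(\bar x)$. Therefore

$$\beta\|x^k-\bar x\|^2\le F_{\bar x}(x^k)-f(\bar x)\to0.$$

Thus $x^k\to\bar x$, and $\nabla f(\bar x)=0$ by Lemma 2.2.

If there is no cluster point, then $\|x^k\|\to\infty$. No $z$ can then satisfy $f(z)\le f(x^k)$ for all $k$, since Lemma 2.1 would give the bound

$$\beta\|x^k-z\|^2\le F_z(x^k)-f(z)\le F_z(x^0)-f(z).$$

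So for every $z$ there is a $k$ with $f(x^k)<f(z)$. This says that $\arg\min f=\emptyset$ and $f(x^k)\downarrow\inf f$. □

## 3. Discussion of Other Stepsize Rules

Rule (2) entered the proof only through (4) and Lemma 2.2. Hence Theorem 1.1 holds for any positive stepsizes in (1) that satisfy (4) with some $\beta>0$ and for which Lemma 2.2 remains true. We give two applications.

First, Ref. 2 establishes the theorem under the following conditions (Assumption 2.1 there), which include (2).

**Assumption 3.1.** There are a function $\phi:\mathbb{R}_+\to\mathbb{R}_+$ and constants $\alpha\in(0,1)$, $\beta>0$, $\gamma>1$, $\tau_\alpha>0$, $\tau_\beta\in(0,\infty]$, $\tau_\gamma>0$ with these properties:

(A1) $\phi(t)\le\alpha t$ for $0<t\le\tau_\alpha$;

(A2) $\phi(t)\ge\beta t^2$ for all real $t$ with $0<t\le\tau_\beta$;

(A3) $0<t_k\le\tau_\beta$ and $f(x^{k+1})\le f(x^k)-\phi(t_k)\|g^k\|^2$ for all $k$;

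(A4) whenever $t_k<\tau_\gamma$, some $s_k\in[t_k,\gamma t_k]$ satisfies $f(x^k-s_kg^k)\ge f(x^k)-\phi(s_k)\|g^k\|^2$.

**Proposition 3.1.** Theorem 1.1 holds with Assumption 3.1 in place of (2).

**Proof.** Conditions (A2) and (A3) give (4), so only Lemma 2.2 needs checking. Suppose that $x^k\to\bar x$ and $\bar g=\nabla f(\bar x)\ne0$. Since $t_kg^k=x^k-x^{k+1}\to0$, we have $t_k\to0$. Thus $s_k$ exists for large $k$, and $s_k\to0$. For large $k$, (A1), (A4), and the mean-value theorem give a point $y^k\in[x^k,x^k-s_kg^k]$ with

$$\alpha\|g^k\|^2\ge\frac{f(x^k)-f(x^k-s_kg^k)}{s_k}=\langle\nabla f(y^k),g^k\rangle .$$

As $y^k\to\bar x$, we obtain $\alpha\|\bar g\|^2\ge\|\bar g\|^2$, which is impossible. □

This mean-value step is the one in Ref. 2. Because convergence is already known here, it needs no subsequences, and $t_k\to0$ is immediate.

Second, consider the regularized search of Ref. 10, in the form discussed in Ref. 2. Fix $\beta>0$, and suppose that each $t_k$ minimizes $f(x^k-tg^k)+\beta t^2\|g^k\|^2$ over $t>0$, so that

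$$f(x^{k+1})+\beta\|x^{k+1}-x^k\|^2\le f(x^k-tg^k)+\beta t^2\|g^k\|^2\qquad\text{for all } t>0.$$

Letting $t\downarrow0$ gives (4). If $x^k\to\bar x$ and $\bar g=\nabla f(\bar x)$, then letting $k\to\infty$ with $t$ fixed gives

$$f(\bar x)\le f(\bar x-t\bar g)+\beta t^2\|\bar g\|^2.$$

The right side equals $f(\bar x)-t\|\bar g\|^2+o(t)$ as $t\downarrow0$, so $\bar g=0$. Hence Theorem 1.1 holds for this search as well.
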